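\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{An Error Floor for Expert-Learner Inverse Reinforcement Learning with Arbitrary Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far tuning can improve the inverse reinforcement learning (IRL) iteration of Xue, Lian, Fan, Chai and Lewis for zero-sum games. That iteration adds the squared gain error to the state weight. We allow any initial weight and any nonnegative step sizes, even ones chosen with full knowledge of the model. For every single-input expert whose closed loop has no real pole, we prove that the gain error never falls below $e^{-\Lambda}$ times an explicit initial gap, where $\Lambda$ is an integral that depends only on the poles. This gives an exact criterion in every dimension: some tuning reaches the expert from a strictly underestimated weight if and only if the expert has a real closed-loop pole. The exponent $\Lambda$ is asymptotically sharp as poles merge at a point of the real axis, and unit steps already attain it. The floor persists in the disturbance-free case when the optimal control problem is solved exactly in an inner loop. For two or more inputs, we give an open set of closed loops on which every prescribed bounded step-size sequence fails from almost every initial weight.
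\end{abstract}

\section{Introduction}

In an expert-learner zero-sum game, an expert applies a feedback gain that is optimal against a worst-case disturbance for an unknown quadratic cost. A learner seeks a cost that produces the same gain. With a known model this is a problem of inverse optimal control, which goes back to Kalman \cite{kalman} and can be treated by linear matrix inequalities \cite{boyd}. Inverse reinforcement learning (IRL) \cite{ng} works from demonstrations instead.

Xue, Lian, Fan, Chai and Lewis \cite{xue}, building on the discrete-time method of \cite{xueq}, proposed a single-loop IRL iteration that can be run from data. Their Theorem 2 asserts convergence whenever the initial state weight is positive definite and lies below a correct one. In effect, each step adds the squared gain error to the weight. The same rule has since been applied to stochastic systems \cite{sun} and to jump diffusions \cite[eqs.\ (22), (23)]{du}. A version with step sizes is used for discrete-time games in \cite[eq.\ (34)]{mart}.

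Other recent work replaces the iteration by convex optimization. An $O(1/k)$ rate is proved for such a method in \cite{yu}. Semidefinite programs are used in \cite{nguyen}, which also reports a large error for the iteration of \cite{xueq} in an experiment where the target gain need not be optimal. We know of no lower bound in the literature on the accuracy of the squared-error rule when a correct weight does exist.

A divergent run would refute the convergence theorem of \cite{xue}, but it would leave open whether a better initial weight, a line search or an inner loop repairs the method. This paper proves lower bounds that cover such repairs. For one input and no real closed-loop pole, Theorem \ref{th:floor} gives an error floor for all step sizes at once. Theorem \ref{th:iff} shows that the condition on the poles is exact, and Theorem \ref{th:sharp} shows that the exponent of the floor is asymptotically sharp in every even dimension. Theorems \ref{th:two} and \ref{th:multi} treat an inner loop and several inputs. All these bounds concern the update rule, and do not say that the IRL problem itself is hard.

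The main idea is to evaluate the transfer function of the gain error on the negative real axis, where it obeys a maximum principle. This produces an instability certificate in the sense of Chetaev \cite{khalil}, by a touching argument of the kind used for Hamilton--Jacobi equations \cite{crandall}. The multi-input proof adapts the density functions of Rantzer \cite{rantzer}.

\noindent\textbf{Notations.} $\|\cdot\|$ is the Euclidean norm, $j=\sqrt{-1}$, and $\|f\|_\infty=\sup_{\omega\in\mathbb R}|f(j\omega)|$. Inequalities between symmetric matrices refer to definiteness. For a function $h$ of $s$, $h^\sim(s)=h(-s)$.

\section{IRL Problem Formulation}

\subsection{Target optimal control}

Both agents have the dynamics $\dot x=Ax+Bu+Dd$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $(A,B)$ controllable. The expert has weights $Q_T>0$, $R_T>0$, $\gamma_T>0$ and uses $u=-K_Tx$. Here $K_T=R_T^{-1}B^TP_T$, and $P_T>0$ solves the game algebraic Riccati equation (GARE)
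\begin{equation}\label{gare}
A^TP_T+P_TA+Q_T-P_TBR_T^{-1}B^TP_T+\gamma_T^{-2}P_TDD^TP_T=0 .
\end{equation}
The closed-loop matrix $F=A-BK_T$ is Hurwitz. We write
\[
p(s)=\det(sI-F),\qquad \cL(W)=\int_0^\infty e^{F^Tt}We^{Ft}dt,\qquad X=\int_0^\infty e^{Ft}BB^Te^{F^Tt}dt>0 .
\]
Thus $Z=\cL(W)$ is the unique solution of $F^TZ+ZF+W=0$.

\begin{remark}\label{rem:real}
Every controllable pair $(F,B)$ with $F$ Hurwitz comes from an expert. For small $\delta>0$, take $R_T=I$, $P_T=\delta\cL(I)$, $A=F+BB^TP_T$ and $Q_T=\delta I-P_T(BB^T+\gamma_T^{-2}DD^T)P_T>0$.
\end{remark}

\subsection{Learner weights}

The learner selects $R>0$ and $\gamma>0$. We assume, as \cite{xue} does, that its problem has a solution. That is, we fix $\hat P>0$ with
\begin{equation}\label{shat}
B^T\hat P=RK_T,\qquad \hat S:=-F^T\hat P-\hat PF-K_T^TRK_T>0 .
\end{equation}
Any positive multiple of $(R_T,P_T)$ is such a pair $(R,\hat P)$, so every $R$ is allowed when $m=1$. Put $\hat Q=\hat S-\gamma^{-2}\hat PDD^T\hat P$. Then $\hat P$ solves the GARE with weights $(\hat Q,R,\gamma)$ and gives the gain $K_T$. Every positive definite weight that reproduces $K_T$ arises in this way.

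\begin{definition}
An initialization $(\gamma,Q_0)$ is \textbf{admissible} if $0<Q_0<\hat Q$.
\end{definition}

Admissible initializations satisfy the hypothesis of \cite[Theorem 2]{xue}, and they have $\hat S-Q_0>0$.

\begin{remark}\label{rem:adm}
Conversely, let $W>0$. For each sufficiently small $\epsilon>0$, the weight $Q_0=\hat S-\epsilon W$ is admissible for all large $\gamma$, because $\hat Q\to\hat S$ as $\gamma\to\infty$.
\end{remark}

\section{IRL Framework with Step Sizes}

\subsection{Learning rule}

We study Algorithm \ref{alg}. Unless stated otherwise, the step sizes may be unbounded and may depend on the iterates, the plant and the expert.

\begin{algorithm}[h]
\caption{Single-loop IRL with step sizes.}\label{alg}
\begin{enumerate}[{\textbf{Step}} 1:]
\item Choose $R>0$, $\gamma>0$ and a symmetric $Q_0$. Put $S_0=Q_0$ and $i=0$.
\item Compute $P_i=\cL(S_i+K_T^TRK_T)$.
\item Put $K_i=R^{-1}B^TP_i$, $L_i=\gamma^{-2}D^TP_i$ and $E_i=K_i-K_T$.
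\item Choose $\alpha_i\ge0$. Put $S_{i+1}=S_i+\alpha_iE_i^TRE_i$ and $Q_{i+1}=S_{i+1}-\gamma^2L_i^TL_i$.
\item Increase $i$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

\begin{remark}
With $\alpha_i=1$ this is Algorithm 1 of \cite{xue}, where our $K_i,L_i$ are called $K^{i+1},L^{i+1}$. Indeed, the weight update there is $S_{i+1}=-A^TP_i-P_iA+K_i^TRK_i$. Substituting $A=F+BK_T$ and $B^TP_i=RK_i$ turns the right side into $S_i+E_i^TRE_i$. Our results also apply to any data-driven implementation that reproduces these iterates.
\end{remark}

Replacing $B$ by $BR^{-1/2}$ and each gain $K$ by $R^{1/2}K$, we assume from now on that $R=I$. By \eqref{shat}, $P_i-\hat P=\cL(S_i-\hat S)$. Hence
\begin{equation}\label{rec}
E_0=-B^T\cL(\hat S-Q_0),\qquad E_{i+1}=E_i+\alpha_i\,q(E_i),\qquad q(E):=B^T\cL(E^TE).
\end{equation}
This recursion involves neither $D$ nor $\gamma$. The definitions of $\cL$ and $X$ give
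\begin{equation}\label{trace}
\tr\big(q(E)B\big)=\tr(EXE^T).
\end{equation}

\subsection{The gain error on the negative real axis}

Let $m=1$ until Section \ref{sec:multi}. For a row vector $E$, define
\[
\xi(\sigma)=(\sigma I+F)^{-1}B,\qquad z_E(\sigma)=E\xi(\sigma),\qquad f_E(s)=E(sI-F)^{-1}B=-z_E(-s).
\]

\begin{lemma}\label{lem:id}
Let $W$ be symmetric, $Z=\cL(W)$ and $E=B^TZ$. Then
\begin{align}
z_E(\sigma)&=\sigma\,\xi(\sigma)^TZ\xi(\sigma)-\tfrac12\,\xi(\sigma)^TW\xi(\sigma),\label{id1}\\
f_E(s)+f_E(-s)&=\xi(s)^TW\xi(-s).\label{id2}
\end{align}
\end{lemma}
\noindent\textbf{Proof:} Since $B=(\sigma I+F)\xi$, we have $B^TZ\xi=\sigma\xi^TZ\xi+\frac12\xi^T(F^TZ+ZF)\xi$, which is \eqref{id1}. For \eqref{id2}, multiply $W=-(sI+F)^TZ-Z(-sI+F)$ by $\xi(s)^T$ on the left and by $\xi(-s)$ on the right. \hfill$\Box$

\medskip
Suppose now that $F$ has no real eigenvalue. Then $n$ is even and $p>0$ on $\mathbb R$. By controllability,
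\[
\|E\|_*=\sup_{\sigma\ge0}|z_E(\sigma)|
\]
is a norm. If $E=K-K_T$, then $1-z_E(\sigma)=\det(\sigma I+A-BK)/\det(\sigma I+A-BK_T)$. So $\|E\|_*$ is the largest relative error of the closed-loop characteristic polynomial on the negative real axis, and it does not depend on coordinates. Define
\begin{equation}\label{Lambda}
\vartheta(\sigma)=\frac{p(\sigma)}{p(-\sigma)},\qquad c(\sigma)=\frac{\sqrt{\vartheta(\sigma)^2-1}}{2\sigma},\qquad \ell(\sigma)=\int_0^\sigma c(u)\,du,\qquad \Lambda=\ell(\infty).
\end{equation}
All coefficients of $p$ are positive, so $\vartheta>1$ on $(0,\infty)$. For the same reason, $c$ has exact order $\sigma^{-1/2}$ at zero and $\sigma^{-3/2}$ at infinity. In particular, $\Lambda<\infty$.

\begin{lemma}\label{lem:der}
If $F$ has no real eigenvalue, then for every $E$ and every $\sigma>0$,
\begin{equation}\label{der}
2\sigma\,\xi(\sigma)^T\cL(E^TE)\,\xi(\sigma)\ \ge\ \big(z_E'(\sigma)/c(\sigma)\big)^2 .
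\end{equation}
Consequently,
\begin{equation}\label{HJ}
2z_{q(E)}\ \ge\ (z_E'/c)^2-z_E^2\qquad\text{on }(0,\infty).
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} We first compute $\xi^TX^{-1}\xi$, using the classical link between Gramians and all-pass functions \cite{glover}. Put $H=B^TX^{-1}$. The equation $FX+XF^T+BB^T=0$ gives $X^{-1}=\cL(H^TH)$ and $F+BH=-XF^TX^{-1}$. The second identity yields
\[
1+H\xi=\frac{\det(\sigma I+F+BH)}{\det(\sigma I+F)}=\vartheta(\sigma).
\]
Applying \eqref{id1} with $W=H^TH$, we obtain $2\sigma\,\xi^TX^{-1}\xi=(1+H\xi)^2-1=\vartheta^2-1$. That is, $\xi^TX^{-1}\xi=2\sigma c^2$.

Now put $G=E(\sigma I+F)^{-1}$. Then $z_E'=-G\xi$, and
\[
\xi^T\cL(E^TE)\xi=\int_0^\infty(Ge^{Ft}B)^2dt=GXG^T .
\]
The Cauchy--Schwarz inequality $(G\xi)^2\le(GXG^T)(\xi^TX^{-1}\xi)$ proves \eqref{der}. Combining it with \eqref{id1} for $W=E^TE$ gives \eqref{HJ}. \hfill$\Box$

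\section{Analysis of Algorithm \ref{alg}}

\subsection{Error floor}

Let $v=F^{-1}B\ne0$, and define the \emph{initial gap}
\[
\varepsilon_0=\tfrac12\,v^T(\hat S-Q_0)v .
\]
It is positive for every admissible initialization. By \eqref{rec} and \eqref{id1}, $\varepsilon_0=z_{E_0}(0)$.

\begin{theorem}\label{th:floor}
Let $m=1$, and suppose that $F$ has no real eigenvalue. i). For every symmetric $Q_0$ and all step sizes $\alpha_i\ge0$,
\begin{equation}\label{floor}
\|K_i-K_T\|_*\ \ge\ e^{-\Lambda}\,|\varepsilon_0|\qquad\text{for all }i\ge0 .
\end{equation}
ii). If $\varepsilon_0\neq0$ and $\sum_i\alpha_i=\infty$, then $\|K_i\|\to\infty$.
\end{theorem}
\noindent\textbf{Proof: i).} The case $\varepsilon_0=0$ is trivial. By \eqref{id1}, $z_{q(E)}(0)=-\frac12z_E(0)^2$, so $z_{E_i}(0)$ is nonincreasing in $i$. This settles the case $\varepsilon_0<0$.

Let $\varepsilon_0>0$, and define
\[
M(E)=\sup_{\sigma\ge0}\,e^{\ell(\sigma)}z_E(\sigma).
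\]
Suppose that $M(E)>0$. The supremum is attained at some $\sigma_*$, because $\ell$ is bounded and $z_E(\sigma)\to0$ as $\sigma\to\infty$. We have $\sigma_*\ne0$: if $z_E(0)>0$, the derivative $e^{\ell}(z_E'+cz_E)$ is positive near zero, since $c(\sigma)\to\infty$ there. Hence $z_E'(\sigma_*)=-c(\sigma_*)z_E(\sigma_*)$, and \eqref{HJ} gives $z_{q(E)}(\sigma_*)\ge0$. Since $z_E$ is linear in $E$, for every $\alpha\ge0$ we get
\[
M\big(E+\alpha q(E)\big)\ \ge\ e^{\ell(\sigma_*)}\big(z_E(\sigma_*)+\alpha z_{q(E)}(\sigma_*)\big)\ \ge\ M(E).
\]
Now $M(E_0)\ge z_{E_0}(0)=\varepsilon_0>0$. By induction, $e^{\Lambda}\|E_i\|_*\ge M(E_i)\ge\varepsilon_0$.

\noindent\textbf{ii).} By \eqref{floor} and the equivalence of norms, $E_iXE_i^T$ is bounded below by a positive constant. By \eqref{trace}, $E_{i+1}B=E_iB+\alpha_iE_iXE_i^T$. Thus $E_iB\to\infty$. \hfill$\Box$

\begin{remark}
For these experts, the iteration of \cite{xue} diverges from every initial weight outside the hyperplane $\varepsilon_0=0$, contrary to \cite[Theorem 2]{xue}. The proof given there deduces $\tilde F^T\Delta+\Delta\tilde F\le0$ from $\Delta=\hat P-P_i\ge0$ and the stability of $\tilde F=A-BK_i$. For a Hurwitz matrix, only the reverse implication is valid in general.
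\end{remark}

\subsection{Exact criterion}

\begin{theorem}\label{th:iff}
Let $m=1$. The following statements are equivalent. i). $F$ has a real eigenvalue. ii). With unit step sizes, $K_i\to K_T$ from some admissible initialization. iii). For some admissible initialization and some step sizes, $\inf_i\|K_i-K_T\|=0$.
\end{theorem}
\noindent\textbf{Proof:} Clearly ii) implies iii), and iii) implies i) by Theorem \ref{th:floor}. Assume i), and take $w\ne0$ with $w^TF=-\lambda w^T$, $\lambda>0$. By controllability, we may scale $w$ so that $w^TB=2\lambda$. Then $\cL(ww^T)=ww^T/(2\lambda)$ and $q(w^T)=w^T$.

Put $\Pi=I-Bw^T/(2\lambda)$ and $Y=\Pi^T\cL(I)\Pi$, so that $YB=0$. If $w^Tx=0$, then $\Pi$ fixes both $x$ and $Fx$, and therefore $-x^T(F^TY+YF)x=\|x\|^2$. It follows that
\[
W=ww^T-t(F^TY+YF)
\]
is positive definite for small $t>0$. Also, $B^T\cL(W)=w^T+tB^TY=w^T$.

By Remark \ref{rem:adm}, $Q_0=\hat S-a_0W$ is admissible for some $a_0\in(0,1)$ and some $\gamma$. From this weight, $E_i=-a_iw^T$ with $a_{i+1}=a_i-a_i^2$. Hence $E_i\to0$. \hfill$\Box$

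\subsection{Sharpness of the floor}

For an expert with no real pole, let $\rho$ be the infimum of $\|K_i-K_T\|_*/\varepsilon_0$ over all admissible initializations, all step sizes and all $i$. Let $\rho_1$ be the same infimum with unit step sizes.

\begin{theorem}\label{th:sharp}
Consider a sequence of single-input experts of order $n$ whose polynomials $p$ have no real root. Suppose that $p\to p_*$, where $p_*$ is Hurwitz and has exactly one distinct real root. Then $\Lambda\to\infty$ and
\[
e^{-\Lambda}\ \le\ \rho\ \le\ \rho_1\ \le\ e^{-(1-o(1))\Lambda}.
\]
\end{theorem}

We use the center manifold theorem \cite[Ch.\ 5]{kuz}: through an equilibrium of a smooth vector field there passes a locally invariant $C^1$ manifold, tangent to the generalized eigenspace of the eigenvalues with zero real part.

\medskip
\noindent\textbf{Proof:} The first inequality is Theorem \ref{th:floor}, and the second is immediate. For the third, we construct a solution of $dE/dt=q(E)$ that decays for a long time, and then follow it with unit steps.

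\noindent\textbf{i). A rescaled flow.} Write $f_{E(t)}=(h-1)/t$, and let a dot denote the derivative in $\tau=\log t$. Here $h=N/p$, with $N$ monic of degree $n$. A stable strictly proper function $f$ is determined by $f+f^\sim$. So, by \eqref{id2}, $dE/dt=q(E)$ is equivalent to
\begin{equation}\label{flow}
\dot h+\dot h^\sim=hh^\sim-1,\qquad\text{that is,}\qquad \dot Np^\sim+\dot N^\sim p=NN^\sim-pp^\sim .
\end{equation}
In controllable canonical coordinates, $q$ depends smoothly on the coefficients of $p$. Thus \eqref{flow}, together with $\dot p=0$, is a smooth vector field in $(N,p)$.

Let $-\lambda$ be the real root of $p_*$. Its multiplicity is even, since $p_*\ge0$ on $\mathbb R$. Write $p_*=(s+\lambda)r$, so that $r(-\lambda)=0$, and put
\[
N_*=-(s+\lambda)r^\sim,\qquad h_*=N_*/p_*=-r^\sim/r .
\]
Then $h_*h_*^\sim=1$, so $(N_*,p_*)$ is an equilibrium. Also $h_*(0)=-1$.

With $p=p_*$ fixed, the linearization $J$ acts on the $n$-dimensional space of strictly proper functions with denominator $p_*$. It is defined by $J\psi+(J\psi)^\sim=h_*\psi^\sim+h_*^\sim\psi$. If $\deg u<n-1$, this gives $J(u/r)=-u^\sim/r$. So $J^2=I$ on the hyperplane formed by these functions. The function
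\[
\psi_0=\frac{s\,h_*}{s^2-\lambda^2}=-\frac{s\,r^\sim/(s-\lambda)}{p_*}
\]
belongs to the space, and $J\psi_0=0$ because $h_*^\sim\psi_0$ is odd. Hence $J$ has a simple eigenvalue $0$, and its other eigenvalues are $\pm1$.

\noindent\textbf{ii). Passage along the center manifold.} The zero $-\lambda$ of $N_*$ is simple, with $N_*'(-\lambda)=-p_*(\lambda)/(2\lambda)$. For $N$ near $N_*$, denote the nearby zero of $N$ by $-\sigma$. The numerator of $\psi_0$ over $p_*$ does not vanish at $-\lambda$, so $\sigma$ has nonzero derivative in the direction $\psi_0$. Therefore $(\sigma,p)$ are local coordinates on a center manifold, which we write as $N=N_{\sigma,p}$.

Evaluating \eqref{flow} at $s=\sigma$ gives $\dot N(-\sigma)p(\sigma)=-p(-\sigma)\big(p(\sigma)+\dot N(\sigma)\big)$. Differentiating $N(-\sigma)=0$ gives $\dot N(-\sigma)=N'(-\sigma)\dot\sigma$. Hence
\begin{equation}\label{speed}
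\dot\sigma=2\sigma\,\frac{p(-\sigma)}{p(\sigma)}\,\chi,\qquad \chi=\frac{p(\sigma)+\dot N(\sigma)}{-2\sigma N'(-\sigma)} .
\end{equation}
The factor $\chi$ is continuous and equals $1$ at the equilibrium. Fix $\epsilon\in(0,1)$. Choose $\eta>0$ so small that $|\chi-1|\le\epsilon$ and $h(0)\le0$ on the manifold whenever $|\sigma-\lambda|\le\eta$ and $p$ is near $p_*$.

Start at $N_{\lambda-\eta,p}$ at $\tau=0$. If $p$ has no real root, then $\sigma$ reaches $\lambda+\eta$ at a finite time $\tau_1$, and
\begin{equation}\label{time}
\tau_1\ \ge\ \frac1{1+\epsilon}\int_{\lambda-\eta}^{\lambda+\eta}\frac{\vartheta(\sigma)}{2\sigma}\,d\sigma\ \ge\ \frac{\Lambda-O(1)}{1+\epsilon}.
\end{equation}
The last step uses $c\le\vartheta/(2\sigma)$. It also uses that, outside this interval, $c=O(\min\{\sigma^{-1/2},\sigma^{-3/2}\})$ uniformly for $p$ near $p_*$.

\noindent\textbf{iii). The starting point comes from a positive definite weight gap.} Let $g_\tau=1-h$ along this solution, and put
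\[
\pi(\omega)=2|p(j\omega)|^2\Re g_0(j\omega).
\]
This is an even polynomial of degree at most $2n-2$. We claim that, for $p$ near $p_*$, it is positive on $\mathbb R$ and has degree exactly $2n-2$. This is an open condition, so it suffices to check it for $p=p_*$.

In that case, \eqref{speed} shows that $\sigma$ increases to $\lambda$ as $\tau\to\infty$. So $h\to h_*$, tangentially to $\psi_0$. On the imaginary axis, \eqref{flow} reads $2\Re\dot g=2\Re g-|g|^2$. Therefore
\begin{equation}\label{pos}
2\Re g_0(j\omega)=\int_0^\infty e^{-\tau}|g_\tau(j\omega)|^2d\tau .
\end{equation}
If this vanishes at some $\omega$, then $h(j\omega)=1$ for all $\tau$. Then $h_*(j\omega)=1$ and $\psi_0(j\omega)=0$. The second equation forces $\omega=0$, which contradicts the first. Next, $\lim_{s\to\infty}s(1-h_*(s))$ is twice the coefficient of $s^{n-2}$ in $r$, which is positive. Multiplying \eqref{pos} by $\omega^2$ and letting $\omega\to\infty$ shows that $\deg\pi=2n-2$. This proves the claim.

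For each such $p$, the even polynomial $\pi(\omega)-\delta\sum_{l=0}^{n-1}\omega^{2l}$ is nonnegative for small $\delta>0$. By spectral factorization, it equals $|\sum_{l=0}^{n-1}w_l(j\omega)^l|^2$ for some $w\in\mathbb R^n$. Use coordinates in which $(sI-F)^{-1}B=(1,s,\dots,s^{n-1})^T/p(s)$, and put $W=\delta I+ww^T>0$. Then \eqref{id2} gives $f_{B^T\cL(W)}=g_0$, that is, $E(1)=-B^T\cL(W)$.

\noindent\textbf{iv). Unit steps.} Fix $p$. By Remark \ref{rem:adm}, for each large $k$ the weight $Q_0=\hat S-W/k$ is admissible with a suitable $\gamma$. It has $k\varepsilon_0=g_0(0)\ge1$. Since $q$ is quadratic, the sequence $kE_i$ produced by unit steps is the Euler scheme with step $1/k$ for $dE/dt=q(E)$, started at $E(1)$. This scheme converges on $[1,e^{\tau_1}]$ as $k\to\infty$. Hence
\begin{equation}\label{end}
\rho_1\ \le\ \|E(e^{\tau_1})\|_*=e^{-\tau_1}\sup_{\sigma\ge0}|g_{\tau_1}(-\sigma)|=e^{-\tau_1}\,O(1/\mu),\qquad \mu:=\min_{\mathbb R}p .
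\end{equation}
The last estimate holds because the numerator of $g_{\tau_1}$ has degree less than $n$ and bounded coefficients.

As $p\to p_*$, we have $\mu\to0$, and a minimizer $-\sigma_1$ of $p$ tends to $-\lambda$. Near it, $p(-\sigma)\le\mu+O((\sigma-\sigma_1)^2)$. Integrating $c$ over $|\sigma-\sigma_1|\le\sqrt\mu$ shows that $\Lambda$ is at least a constant times $\mu^{-1/2}$. Thus $\Lambda\to\infty$ and $\log(1/\mu)=o(\Lambda)$. The theorem follows from \eqref{time} and \eqref{end}, since $\epsilon$ was arbitrary. \hfill$\Box$

\section{Two-Loop and Multi-Input IRL}

\subsection{An exact inner loop}

Algorithm \ref{alg} solves only one Lyapunov equation for each weight. We now show that the floor is not caused by this shortcut. Let $m=1$ and $D=0$, so that $\hat S=\hat Q$. Replace Step 2 by the computation of the stabilizing solution of
\[
A^TP_i+P_iA+Q_i-P_iBB^TP_i=0 ,
\]
and keep $\varepsilon_0=\frac12v^T(\hat Q-Q_0)v$.

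\begin{theorem}\label{th:two}
Suppose that $F$ has no real eigenvalue and that $0<Q_0<\hat Q$. For all step sizes and all $k$, the two-loop iteration satisfies
\[
\|E_k\|_*\ \ge\ \exp\big(-(1+\|f_{E_k}\|_\infty)\Lambda\big)\,\varepsilon_0 .
\]
In particular, $\inf_k\|K_k-K_T\|>0$.
\end{theorem}
\noindent\textbf{Proof:} Write $z_i=z_{E_i}$ and $f_i=f_{E_i}$. The Riccati equation gives $P_i-\hat P=\cL(Q_i-\hat Q-E_i^TE_i)$. Lemma \ref{lem:id} then yields
\begin{align}
(1-z_i)^2&=1+\xi^T(Q_i-\hat Q)\xi-2\sigma\,\xi^T(P_i-\hat P)\xi&&\text{for }\sigma\ge0,\label{two1}\\
|1+f_{i+1}|^2&=|1+f_i|^2+\alpha_i|f_i|^2&&\text{on the imaginary axis}.\label{two2}
\end{align}
The second identity is a form of Kalman's return difference equality \cite{kalman}. Fix $k$, and put $\beta=1+\|f_k\|_\infty$. By \eqref{two2}, $\|1+f_{i+1}\|_\infty\le\beta$ for all $i<k$.

We first show that, for $i<k$,
\begin{equation}\label{two3}
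Y:=P_{i+1}-P_i\ \ge\ \alpha_i\beta^{-2}\cL(E_i^TE_i).
\end{equation}
Put $F_+=F-BE_{i+1}$, which is Hurwitz. Subtracting the two Riccati equations gives
\[
F_+^TY+YF_++\alpha_iE_i^TE_i+(E_i-E_{i+1})^T(E_i-E_{i+1})=0 .
\]
Let $x=e^{F_+t}x_0$, $y=E_ix$, $u=(E_i-E_{i+1})x$ and $y_0=E_ie^{Ft}x_0$. Then $x_0^TYx_0=\int_0^\infty(\alpha_iy^2+u^2)dt$. Since $\dot x=Fx+B(u-y)$, the Fourier transforms satisfy $\hat y_0=(1+f_i)\hat y-f_i\hat u$. By Cauchy--Schwarz and \eqref{two2},
\[
\alpha_i|\hat y_0|^2\le\beta^2\big(\alpha_i|\hat y|^2+|\hat u|^2\big).
\]
Parseval's identity now proves \eqref{two3}.

Define $M_i=\sup_{\sigma\ge0}e^{\beta\ell(\sigma)}\min\{z_i(\sigma),1\}$. By \eqref{two1}, $(1-z_0(0))^2=1-2\varepsilon_0$, so $M_0\ge\min\{z_0(0),1\}\ge\varepsilon_0$. Let $i<k$, suppose that $M_i>0$, and let $\sigma_*$ be a maximizer. Since $\ell$ is strictly increasing, we have $0<z_i(\sigma_*)\le1$, and $z_i<1$ to the right of $\sigma_*$. So $\sigma_*$ also maximizes $e^{\beta\ell}z_i$ on $[\sigma_*,\infty)$. As in Theorem \ref{th:floor}, this forces $\sigma_*>0$, and $z_i'\le-\beta cz_i$ at $\sigma_*$.

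By \eqref{der} and \eqref{two3}, $2\sigma\xi^TY\xi\ge\alpha_iz_i^2$ at $\sigma_*$. Subtracting two instances of \eqref{two1} at that point gives
\[
(1-z_{i+1})^2=(1-z_i)^2+\alpha_iz_i^2-2\sigma\xi^TY\xi\ \le\ (1-z_i)^2 .
\]
Hence $z_{i+1}(\sigma_*)\ge z_i(\sigma_*)$, and $M_{i+1}\ge M_i$. We conclude that $e^{\beta\Lambda}\|E_k\|_*\ge M_k\ge\varepsilon_0$. \hfill$\Box$

\subsection{Several inputs}\label{sec:multi}

With several inputs, the absence of real poles no longer excludes every admissible initialization. If $B$ is invertible, then $H=B^TX^{-1}$ satisfies $H^TH>0$ and $q(H)=H$. So unit steps converge from $Q_0=\hat S-\epsilon H^TH$ for small $\epsilon>0$. We show that, under light damping, convergent initializations are nevertheless exceptional.

Let $B$ have rank $m$, and define
\[
C=\int_0^\infty\big(\tr(e^{Ft})\,e^{Ft}+e^{2Ft}\big)B\,dt,\qquad
\Gamma=\sqrt{\tr(B^TX^{-1}B)\tr(C^TX^{-1}C)},\qquad \nu=mn-\frac{m(m-1)}2 .
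\]

\begin{theorem}\label{th:multi}
i). Suppose that $\Gamma<\nu$, and fix a bounded sequence $\alpha_i\ge0$. Then the symmetric matrices $Q_0$ for which Algorithm \ref{alg} gives $K_i\to K_T$ form a set of Lebesgue measure zero. ii). Let $2\le m\le n$. Let $F_0$ be skew-symmetric with simple eigenvalues, and let $(F_0,B)$ be controllable. Then, for each sufficiently small $\epsilon>0$, $\Gamma<\nu$ holds in a neighborhood of the pair $(F_0-\epsilon I,B)$.
\end{theorem}
\noindent\textbf{Proof: i).} The errors lie in $\mathcal V=\{B^TZ:Z=Z^T\}$, which has dimension $\nu$. The affine map $Q_0\mapsto E_0$ is onto $\mathcal V$. It therefore suffices to show that the convergent $E_0$ form a null set in $\mathcal V$.

Put $|E|^2=\tr(EXE^T)$, $b(E)=-\tr(EB)$ and $\Phi_i(E)=E+\alpha_iq(E)$. By \eqref{trace}, $b(\Phi_i(E))=b(E)-\alpha_i|E|^2$. If $E_i\to0$, then
\[
b(E_i)=\sum_{l\ge i}\alpha_l|E_l|^2,\qquad E_i=-\sum_{l\ge i}\alpha_lq(E_l).
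\]
So a convergent orbit lies in the cone $\{|E|\le c_0b(E)\}$, where $c_0=\max_{|E|=1}|q(E)|$. Let $\mathcal K_\delta$ be the part of this cone in $\mathcal V$ with $0<|E|<\delta$. Fix $a\in(\Gamma,\nu)$, and let $\mathfrak m$ be the measure $b(E)^{-a}dE$ on the cone. Then $\mathfrak m(\mathcal K_\delta)=O(\delta^{\nu-a})$.

The derivative $q'(E)$ is the linear map
\[
U\mapsto\int_0^\infty\Big[(Ee^{Ft}B)^T\,U\,e^{Ft}+(e^{Ft}B)^T\,U^T\,Ee^{Ft}\Big]dt .
\]
On $\mathbb R^{m\times n}$, the map $U\mapsto G_1UG_2$ has trace $\tr G_1\tr G_2$, and $U\mapsto G_1U^TG_2$ has trace $\tr(G_1^TG_2)$. Hence $q'(E)$ has trace $\tr(EC)$. Its range lies in $\mathcal V$, so its restriction to $\mathcal V$ has the same trace.

Put $\kappa=\sqrt{\tr(B^TX^{-1}B)}$. By Cauchy--Schwarz, $b(E)\le\kappa|E|$ and $|\tr(EC)|\le\Gamma|E|/\kappa$. Since the step sizes are bounded, for small $\delta$ all $\Phi_i$ are injective on $\{|E|<\delta\}$, and on $\mathcal K_\delta$ we have
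\[
\log\det\Phi_i'(E)-a\log\frac{b(\Phi_i(E))}{b(E)}
\ \ge\ \alpha_i\Big(\tr(EC)+\frac{a|E|^2}{b(E)}\Big)-O(\alpha_i^2|E|^2)
\ \ge\ \frac{a-\Gamma}{2\kappa}\,\alpha_i|E|\ \ge\ 0 .
\]
By change of variables, $\Phi_i$ does not decrease the $\mathfrak m$-measure of a subset of $\mathcal K_\delta$ that it maps into $\mathcal K_\delta$.

Let $\Omega_k$ be the Borel set of points whose orbits, started at index $k$, remain in $\mathcal K_\delta$ and tend to zero. Let $\delta'<\delta$. The points of $\Omega_k$ whose orbits lie in $\mathcal K_{\delta'}$ from index $l$ onward have measure at most $\mathfrak m(\mathcal K_{\delta'})$. These sets increase to $\Omega_k$ as $l\to\infty$. Letting $\delta'\to0$ shows that $\Omega_k$ is null.

Every convergent orbit has $E_k\in\Omega_k\cup\{0\}$ for some $k$. The map $E_0\mapsto E_k$ is polynomial, and its derivative at zero is the identity. It is therefore a local diffeomorphism almost everywhere, so preimages of null sets are null. Taking the union over $k$ proves i).

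\noindent\textbf{ii).} Write $F_0=\sum_lj\omega_l\Pi_l$, with orthogonal rank-one projections $\Pi_l$ on $\mathbb C^n$. Let $\Pi$ be the orthogonal projection onto $\ker F_0$. It has rank $0$ for even $n$ and rank $1$ for odd $n$. Take $F=F_0-\epsilon I$. Since $2\epsilon\int_0^\infty e^{(-2\epsilon+j\omega)t}dt$ tends to $1$ for $\omega=0$ and to $0$ otherwise, as $\epsilon\to0$ we get
\[
2\epsilon X\to\sum_l\tr(\Pi_lBB^T)\,\Pi_l,\qquad 2\epsilon C\to(I+\Pi)B .
\]
The coefficients $\tr(\Pi_lBB^T)$ are positive by controllability. Hence $\Gamma^2\to n(n+3\operatorname{rank}\Pi)$. On the other hand, $\nu\ge2n-1$. We have $(2n-1)^2>n^2$ for $n\ge2$, and $(2n-1)^2>n(n+3)$ for $n\ge3$. Continuity of $\Gamma$ in $(F,B)$ completes the proof. \hfill$\Box$

\section{Examples}

\subsection{A second-order game}

For $\omega>0$ with $\omega^2>5/8$, take $R=R_T=1$, $\gamma_T=2$ and
\[
A=\begin{bmatrix}0&1\\1-\omega^2&0\end{bmatrix},\quad B=D=\begin{bmatrix}0\\1\end{bmatrix},\quad
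Q_T=\begin{bmatrix}2\omega^2-\frac54&0\\0&1\end{bmatrix},\quad
P_T=\begin{bmatrix}2\omega^2-\frac12&1\\1&2\end{bmatrix}.
\]
Then \eqref{gare} holds, $K_T=[1\ \ 2]$ and $p(s)=s^2+2s+\omega^2$. Take $\hat P=P_T$. By Theorem \ref{th:iff}, the expert can be reached from an admissible initialization exactly when $\omega\le1$.

For $\omega>1$, the damping ratio is $\zeta=1/\omega$. The substitution $\sigma=\omega e^u$ in \eqref{Lambda} gives
\[
\Lambda=\int_{-\infty}^{\infty}\frac{\sqrt{\zeta\cosh u}}{\cosh u-\zeta}\,du\ \le\ \frac{5.25\sqrt\zeta}{1-\zeta},
\qquad\text{and}\qquad \varepsilon_0=\frac{2\omega^2-1-(Q_0)_{11}}{2\omega^4}.
\]
For $\omega=20$, no step sizes bring $\|K_i-K_T\|_*$ below $0.29\,|\varepsilon_0|$. For every $\omega>1$, the gap is positive even at $Q_0=Q_T$, because the initialization omits the disturbance term. So all step sizes fail even when the learner starts from the true $(Q_T,R_T,\gamma_T)$.

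As $\zeta\to1$, we have $\Lambda\sim2\pi/\sqrt{1-\zeta^2}$. By Theorem \ref{th:sharp}, unit steps can then make the error extremely small before the gains diverge, so the failure can escape a numerical test. The simulation in \cite{xue} has closed-loop poles near $-2.08$ and $-7.95$, and Theorem \ref{th:floor} does not apply to it.

\subsection{Higher order}

Let $n$ be even and $p(s)=((s+1)^2+\phi^2)^{n/2}$ with $\phi>0$. Such experts exist by Remark \ref{rem:real}. Substituting $\sigma=1+\phi u$ in \eqref{Lambda} and applying Theorem \ref{th:sharp}, we find that, as $\phi\to0$,
\[
\log\frac1\rho\ \sim\ \log\frac1{\rho_1}\ \sim\ \Big(\frac2\phi\Big)^{n-1}\int_{-\infty}^\infty\frac{du}{(1+u^2)^{n/2}} .
\]
This determines, to leading order, how many digits of accuracy any tuning can gain.

\section{Conclusion}

For one input, the squared-error weight update can reach the expert from a strict underestimate exactly when the expert has a real closed-loop pole. Otherwise its error is at least $e^{-\Lambda}$ times the initial gap for all step sizes, and this exponent is asymptotically sharp. A method that converges for every expert must therefore change the direction of the update, and not only its length. We have not determined the optimal floor for a fixed closed loop. The two-loop iteration with $D\ne0$ and adaptive step sizes with several inputs are also left open.

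\end{document}
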